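\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\varepsilon}
\newcommand{\ns}{\nabla_{\sigma}}
\newcommand{\iQ}{\int_{Q_T}}
\newcommand{\iR}{\int_{\R^d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Mean Field Game System with Bounded Controls and Degenerate Diffusion, and the Related Optimal Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

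\begin{abstract}
We study a Mean Field Game (MFG) system on $\R^d$ with a compact control set, Filippov's convexity condition and convex local costs. We assume no ellipticity, no H\"ormander condition and no controllability. The noise coefficient $\sigma$ is $C^{1,1}$ in space and may vanish. If the control acts along the noise and the costs grow at most quadratically, we obtain an optimal pair and a solution of the full system, with $\sigma^T\nabla$ in place of the gradient. This extends a theorem of Ani\c{t}a for uniformly elliptic diffusions. We then let the control act through arbitrary Lipschitz vector fields. Here the costs are nonnegative, and either grow like $\rho^q$ with $q\geq2$ or impose a bound $\rho\leq1$ that is preserved by a control of zero cost. We obtain a generalized solution for which the Hamilton-Jacobi equation and the maximum principle hold almost everywhere on $\{\rho>0\}$. The density is unique when the running cost is strictly convex in $\rho$.
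\end{abstract}

\section{Introduction}

Mean Field Games (MFG) go back to J.M. Lasry and P.L. Lions \cite{LL} and to M. Huang, R.P. Malham\'e and P.E. Caines \cite{HMC}. They describe Nash equilibria in populations so large that each agent reacts only to the distribution of the others. In models of crowds and traffic, an agent pays for the density at its own position and has bounded controls. Often neither the noise nor the control acts on all the state variables: a driver chooses an acceleration or a steering angle, and the position follows.

We first describe the problem of one agent. For a given density $\rho$, it is
\begin{equation*}
\underset{u\in\mathcal U}{\text{Minimize}}\ \ \mathbb E\Big[\int_0^T\big(L^u(t,X(t))+F(t,X(t),\rho(t,X(t)))\big)dt+F^0(X(T),\rho(T,X(T)))\Big],\tag{$P_S$}
\end{equation*}
where
$$dX(t)=f^u(t,X(t))\,dt+\sigma(t,X(t))\,dW(t)$$
and $X(0)$ has density $\rho_0$. Here $W$ is an $N$-dimensional Wiener process, and $\mathcal U$ is the set of Borel maps from $Q_T=(0,T)\times\R^d$ to a nonempty compact set $U_0\subset\R^\ell$. We write $f^u(t,x)=f(t,x,u(t,x))$, and likewise for $L$. The couplings $F=G_r$ and $F^0=G_r^0$ are subdifferentials of convex functions of the density. Let
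$$a=\tfrac12\sigma\sigma^T,\qquad H(t,x,\xi)=\max_{v\in U_0}\{f(t,x,v)\cdot\xi-L(t,x,v)\}.$$
At an equilibrium, $\rho$ is the density of an optimal process. If $-p$ is the value function, this formally gives
\begin{equation}\label{MFG}
\left\{\begin{array}{ll}
\partial_t\rho+\nabla\cdot(f^u\rho)-\partial_{ij}(a_{ij}\rho)=0&\text{in }Q_T,\\[1mm]
\partial_tp+a_{ij}\partial_{ij}p+H(t,x,\nabla p)\in G_r(t,x,\rho)&\text{in }Q_T,\\[1mm]
u\in\argmax_{v\in U_0}\{f(t,x,v)\cdot\nabla p-L(t,x,v)\}&\text{in }Q_T,\\[1mm]
\rho(0)=\rho_0,\qquad -p(T)\in G^0_r(x,\rho(T))&\text{in }\R^d.
\end{array}\right.
\end{equation}

We are interested in \eqref{MFG} when $a$ has arbitrary and variable rank. Since the controls are bounded, $H$ grows at most linearly in $\xi$, and it may be constant in some directions. Thus neither the diffusion nor the Hamiltonian gives a bound for $\nabla p$.

For uniformly parabolic systems, weak solutions were studied in \cite{LL}, \cite{Por}, and nondifferentiable Hamiltonians in \cite{OS}. Barbu \cite{Bar} treated bounded controls and multivalued couplings on $\R^d$ for $f=u$ and $a=\nu I$. Our starting point is the theorem of Ani\c{t}a \cite[Theorem 3.1]{An}, which allows drifts that are nonlinear in $u$ and a uniformly elliptic $\sigma\in C_b^{1,3}$. Ellipticity is used there for the $H^1$ estimates, for the compactness of the states and for their positivity.

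The closest work on degenerate diffusions with local couplings is that of Cardaliaguet, Graber, Porretta and Tonon \cite{CGPT}. It is set on the torus and requires $H$ to grow superlinearly in all directions, which excludes bounded controls. For first order systems see \cite{Car}, \cite{GU}, and especially Graber \cite{Gr}, where $H$ has linear growth but is still coercive. Kinetic models with local couplings are treated in \cite{GM}, \cite{MS}, using the particular structure of the kinetic operator, and H\"ormander diffusions are treated in \cite{JRWX}. Lacker \cite{La} proves existence for general degenerate Lipschitz dynamics, but for nonlocal couplings. Density constraints were studied, for superlinear Hamiltonians, in \cite{CMS}, \cite{LS} (first order) and in \cite{MSi} (stationary, second order). We know of no earlier existence theorem with local couplings for general dynamics that are neither hypoelliptic nor controllable.

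As in \cite{LL}, \cite{Bar}, \cite{An}, we regard \eqref{MFG} as the optimality system of
\begin{equation*}
\text{Minimize}\ \ J(u,\rho)=\iQ\big[L^u\rho+G(t,x,\rho)\big]\,dx\,dt+\iR G^0(x,\rho(T))\,dx,\tag{$P$}
\end{equation*}
subject to the Fokker-Planck equation in \eqref{MFG}. We assume Filippov's convexity condition and $C^{1,1}$ bounds on $\sigma$. The drift is $f=b+\sigma\theta$, with $b$ Lipschitz in $x$ and $\theta$ only bounded and measurable. We prove the following.
\begin{itemize}
\item Suppose that $b$ is uncontrolled and that $G,G^0$ grow at most quadratically. Then $(P)$ has an optimal pair, and \eqref{MFG} holds in all of $Q_T$ with $\sigma^T\nabla\rho$ and $\sigma^T\nabla p$ in $L^2$ (Theorem \ref{thA}). In the uniformly elliptic case every bounded drift has this form, and we recover \cite[Theorem 3.1]{An}.
\item Suppose that $b$ is controlled as well, that $L\geq0$, and that $G$ grows like $r^q$ with $q\geq2$ (any $q>1$ if $\sigma=0$). Let $G^0$ have the same growth or vanish. Then $(P)$ has an optimal pair and \eqref{MFG} has a generalized solution (Theorem \ref{thB}). The derivatives of $p$ in the controlled directions are measures. Their absolutely continuous parts satisfy the Hamilton-Jacobi equation and the maximum condition a.e.\ on $\{\rho>0\}$.
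\item Theorem \ref{thB} also covers the constraint $\rho\leq1$, when $G^0=0$ and some control of zero cost preserves this bound. The initial density may equal $1$ on a set of positive measure, and $p$ is bounded.
\end{itemize}

The duality scheme and the use of an inequality together with an energy identity come from \cite{Car}, \cite{CGPT}, \cite{CMS}. The linear theory follows \cite{DL}, \cite{LBL}. The main new step is Lemma \ref{approx}, which replaces coercivity. We read the Hamilton-Jacobi inequality as a family of linear inequalities, one for each constant control, and regularize all of them at once with an error independent of the control. This needs only a bound for $\sigma^T\nabla p$, which a single one of the inequalities provides.

The paper is organized as follows. Section 2 treats the degenerate linear equation. Section 3 contains the existence theorems and Section 4 the uniqueness theorem. Section 5 shows by examples why several of the restrictions are there.

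\medskip\noindent
\textbf{Conventions and notations.} Repeated indices are summed, and $K,C$ denote positive constants. We omit the arguments $(t,x)$ and the Lebesgue measure when they are clear.
\begin{itemize}
\item $q\in(1,\infty)$, $q'=q/(q-1)$, and $\D=C_c^\infty([0,T]\times\R^d)$. ``Locally'' means on each set $(0,T)\times B_R$.
\item $\sigma_m$ is the $m$-th column of $\sigma$, $Z_m=\sigma_m\cdot\nabla$, $Z_m^*=-Z_m-\nabla\cdot\sigma_m$ and $\ns=(Z_1,\dots,Z_N)=\sigma^T\nabla$.
\item For $c$ Lipschitz in $x$ and $g\in L^1_{loc}$, $c\cdot\nabla g$ is the distribution $\nabla\cdot(cg)-(\nabla\cdot c)g$.
\item $g_\e$ is the convolution in $x$ with a standard mollifier $k_\e$ supported in $B_\e$, and
$$\omega_\e g(t,x)=|B_\e|^{-1}\int_{B_\e(x)}|g(t,y)-g(t,x)|\,dy.$$
By continuity of translations, $\omega_\e g\to0$ in $L^s$ if $g\in L^s$ and $1\le s<\infty$. This also holds locally, and for $g$ with values in a separable Banach space.
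\item $\zeta_n(x)=\zeta(x/n)$, where $\zeta\in C_c^\infty(B_2)$, $0\leq\zeta\leq1$ and $\zeta=1$ on $B_1$.
\item $[\mu]_{ac}$ is the density of the absolutely continuous part of a Radon measure $\mu$.
\end{itemize}

\section{Analysis of a linear Fokker-Planck equation. The case of a degenerate diffusion}

Let $\tilde f$ be a Borel vector field with $|\tilde f|\leq C(1+|x|)$, and consider
\begin{equation}\label{FP}
\partial_t\rho=-\nabla\cdot(\tilde f\rho)+\partial_{ij}(a_{ij}\rho)\quad\text{in }Q_T,\qquad\rho(0)=\rho_0.
\end{equation}
The following hypotheses are in force throughout the paper.
\begin{itemize}
\item[\bf(H1)] $\rho_0\geq0$ and $\rho_0\in L^1(\R^d)\cap L^q(\R^d)$.
\item[\bf(H2)] $\sigma$ is Borel, $\sigma(t,\cdot)\in W^{2,\infty}_{loc}$, and $|\sigma(t,0)|+|D_x\sigma|+(1+|\sigma|)|D_x^2\sigma|\leq K$.
\end{itemize}
By (H2), the fields $\sigma_m$ and $Z_m\sigma_m$ are uniformly Lipschitz in $x$ and grow at most linearly. The functions $\nabla\cdot\sigma_m$ and $Z_m(\nabla\cdot\sigma_m)$ are bounded. We also have
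\begin{gather}
a_{ij}\partial_{ij}g=\tfrac12Z_mZ_mg-\tfrac12(Z_m\sigma_m)\cdot\nabla g,\label{hor}\\
|\ns\zeta_n|+|a_{ij}\partial_{ij}\zeta_n|+(1+|x|)|\nabla\zeta_n|\leq C\,\one_{\{n\leq|x|\leq2n\}}.\label{cut}
\end{gather}
Formula \eqref{hor} defines $a_{ij}\partial_{ij}g$ as a distribution when $g,\ns g\in L^1_{loc}$.

\begin{definition}\label{defFP}
A function $\rho\in L^q(Q_T)$ is a \emph{weak solution} to \eqref{FP} if there is $\rho(T)\in L^q(\R^d)$ such that
\begin{equation}\label{weak}
\iR\rho(T)\varphi(T)-\iR\rho_0\varphi(0)=\iQ\rho\,(\partial_t\varphi+a_{ij}\partial_{ij}\varphi+\tilde f\cdot\nabla\varphi)\qquad\forall\varphi\in\D.
\end{equation}
\end{definition}

For $\chi\in C_c^\infty(\R^d)$, the function $t\mapsto\int\rho(t)\chi$ has a continuous version. Hence $\rho$ determines $\rho(T)$.

Nonnegative weak solutions conserve mass. Indeed, let $\chi_R=(1+|x|^2/R^2)^{-d}$ with $R\geq1$. By \eqref{cut} we may use $\chi_R$ as a test function. The expression $a_{ij}\partial_{ij}\chi_R+\tilde f\cdot\nabla\chi_R$ is bounded in absolute value by $C\chi_R$, and it tends to $0$ pointwise as $R\to\infty$. Gronwall's lemma gives $\rho\in L^\infty(0,T;L^1)$, and dominated convergence gives $\int\rho(t)=\int\rho_0$. The argument also applies if $\rho\in L^\infty(Q_T)$ and \eqref{weak} is known only for $\varphi$ vanishing near $t=T$.

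The next lemma is a pointwise form of the commutator estimates of \cite{DL}; for the double commutator compare \cite{PS}. We need the fact that the bound depends on the vector field only through its Lipschitz constant.

\begin{lemma}\label{comm}
Fix $t$, let $g\in L^1_{loc}(\R^d)$, and let $c$ be a Lipschitz vector field. Then
\begin{equation}\label{c1}
|c\cdot\nabla g_\e-(c\cdot\nabla g)_\e|\leq C\,\mathrm{Lip}(c)\,\omega_\e g\quad\text{a.e.}
\end{equation}
If also $\ns g\in L^1_{loc}$, then
\begin{equation}\label{c2}
|a_{ij}\partial_{ij}g_\e-(a_{ij}\partial_{ij}g)_\e|\leq C\big(\omega_\e g+\omega_\e\ns g\big)\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
The commutator in \eqref{c1} is the integral operator with kernel
$$(c(x)-c(y))\cdot\nabla k_\e(x-y)+(\nabla\cdot c)(y)\,k_\e(x-y).$$
This kernel is bounded by $C\,\mathrm{Lip}(c)\,\e^{-d}\one_{\{|x-y|\leq\e\}}$. The operator annihilates constants, so we may replace $g(y)$ by $g(y)-g(x)$. This gives \eqref{c1}.

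Now fix $m$ and write $c=\sigma_m$, $Z=Z_m$ and $Eg=g_\e$. We have
$$Z^2Eg-EZ^2g=[Z,[Z,E]]g+2[Z,E]Zg.$$
By \eqref{c1}, the last term is bounded by $C\omega_\e Zg$. Taking a commutator with $Z$ acts on kernels as $Z_x+Z_y+(\nabla\cdot c)(y)$. With $z=c(x)-c(y)$ and $e=(\nabla\cdot c)(y)$, the kernel of $[Z,[Z,E]]$ is therefore
$$D^2k_\e\,z\cdot z+\big((Zc)(x)-(Zc)(y)+2ez\big)\cdot\nabla k_\e+(Ze+e^2)k_\e,$$
where $k_\e$ is evaluated at $x-y$. By (H2) this is bounded by $C\e^{-d}\one_{\{|x-y|\leq\e\}}$. This operator also annihilates constants, so its value on $g$ is bounded by $C\omega_\e g$. Summing over $m$ and using \eqref{hor} and \eqref{c1}, we get \eqref{c2}.
\end{proof}

In the rest of this section $q=2$ and $\tilde f=b+\sigma\theta$. Here $\theta\in L^\infty(Q_T)^N$, and $b(t,x)$ is Borel and $K$-Lipschitz in $x$, with $|b(t,0)|\leq K$. Put $c=b-\frac12Z_m\sigma_m$. Let $\W$ be the space of those $g\in L^2(Q_T)$ for which $\ns g\in L^2(Q_T)^N$ and
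\begin{equation}\label{W}
\partial_tg+c\cdot\nabla g=h_0+Z_m^*h_m\quad\text{for some }h_0,\dots,h_N\in L^2(Q_T).
\end{equation}
If $b,\sigma$ are bounded and $a$ is uniformly elliptic, then $\W=L^2(0,T;H^1)\cap W^{1,2}([0,T];H^{-1})$.

\begin{lemma}\label{chain}
We have $\W\subset C([0,T];L^2)$. Let $g\in\W$ satisfy \eqref{W}, and let $S\in C^2(\R)$ with $S(0)=S'(0)=0$ and $S''$ bounded. Then
\begin{equation}\label{eqchain}
\frac d{dt}\iR S(g)=\iR\big[(\nabla\cdot c)S(g)+h_0S'(g)+S''(g)h_mZ_mg\big]\quad\text{in }\D'(0,T).
\end{equation}
\end{lemma}

\begin{proof}
The functions $g^n=\zeta_ng_{1/n}$ belong to $H^1(Q_T)$ and have bounded support. By \eqref{c1} and \eqref{cut}, they satisfy \eqref{W} with data converging to $h_0,\dots,h_N$ in $L^2$. Also $g^n\to g$ and $\ns g^n\to\ns g$ in $L^2$. For $g^n$, formula \eqref{eqchain} follows by integration by parts. Applying it to $g^n-g^{n'}$ with $S(r)=r^2$ shows that $(g^n)$ is a Cauchy sequence in $C([0,T];L^2)$. We may then pass to the limit.
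\end{proof}

\begin{theorem}\label{lin}
\emph{(i)} Problem \eqref{FP} has a unique weak solution. It is nonnegative, belongs to $\W$, and satisfies
$$\sup_t\|\rho(t)\|_{L^2}+\|\ns\rho\|_{L^2(Q_T)}\leq C\|\rho_0\|_{L^2},$$
where $C$ depends on $\theta$ only through a bound for $\|\theta\|_{L^\infty}$.

\emph{(ii)} Let $\Theta(t,x,z)$ be measurable and uniformly Lipschitz in $z\in\R^N$, with $\Theta(\cdot,\cdot,0)\in L^2(Q_T)$. For each $p_T\in L^2(\R^d)$ there is a unique $p\in\W$ such that
$$\partial_tp+a_{ij}\partial_{ij}p+b\cdot\nabla p+\Theta(t,x,\ns p)=0,\qquad p(T)=p_T.$$

\emph{(iii)} For such $\rho$ and $p$,
\begin{equation}\label{pair}
\iR\rho(T)p_T-\iR\rho_0p(0)=\iQ\rho\,\big(\theta\cdot\ns p-\Theta(t,x,\ns p)\big).
\end{equation}
\end{theorem}

\begin{proof}
For bounded measurable $\alpha_m,\beta_m,\gamma$ and data in $L^2$, consider
\begin{equation}\label{gen}
\partial_tg+c\cdot\nabla g=Z_m^*\big(-\tfrac12Z_mg+\alpha_mg\big)+\beta_mZ_mg+\gamma g+h,\qquad g(0)=g_0.
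\end{equation}
We use Lions' theorem \cite[Ch.~III, Theorem 1.1]{Li}, which reads as follows. Let $\Phi$ be a pre-Hilbert space continuously embedded in a Hilbert space $V$. Let $\mathcal E$ be a bilinear form on $V\times\Phi$ that is continuous in its first variable and coercive on $\Phi\times\Phi$. Then every continuous linear form on $\Phi$ equals $\mathcal E(g,\cdot)$ for some $g\in V$.

Take $V=\{g\in L^2(Q_T):\ns g\in L^2\}$ with the graph norm. Take $\Phi=C_c^\infty([0,T)\times\R^d)$ with squared norm $\|\varphi\|_V^2+\|\varphi(0)\|_{L^2}^2$. The equation for $e^{-\lambda t}g$ corresponds to
$$\mathcal E(g,\varphi)=\iQ\Big[-g\,\partial_t\varphi-g\nabla\cdot(c\varphi)+\big(\tfrac12Z_mg-\alpha_mg\big)Z_m\varphi-\varphi\beta_mZ_mg+(\lambda-\gamma)g\varphi\Big].$$
For $g=\varphi$, the first two terms give $\frac12\|\varphi(0)\|^2_{L^2}-\frac12\iQ(\nabla\cdot c)\varphi^2$. So $\mathcal E$ is coercive for large $\lambda$, and \eqref{gen} has a solution in $\W$. By Lemma \ref{chain}, every solution in $\W$ satisfies, for all $\lambda>0$,
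\begin{equation}\label{en}
\frac d{dt}\|g\|_{L^2}^2+\tfrac12\|\ns g\|_{L^2}^2\leq(C+\lambda)\|g\|_{L^2}^2+\lambda^{-1}\|h\|_{L^2}^2.
\end{equation}
In particular it is unique in $\W$.

Equation \eqref{FP} is \eqref{gen} with $\alpha_m=\theta_m-\frac12\nabla\cdot\sigma_m$, $\beta_m=0$, $\gamma=-\nabla\cdot c$ and $h=0$. This gives existence and the estimate in (i). Next take $S''(r)=\min\{r^-,1\}$ in \eqref{eqchain}. Since $|rS'|+r^2S''\leq CS$, Young's inequality gives $\frac d{dt}\int S(\rho)\leq C\int S(\rho)$. Thus $\rho\geq0$.

For (ii), replace $\Theta(t,x,\ns p)$ by $\Theta(t,x,z)$ for a given $z\in L^2(Q_T)^N$, and reverse time. We obtain an equation of type \eqref{gen}, with $-c$ in place of $c$. By \eqref{en}, for large $\lambda$ the map $z\mapsto\ns p$ is a contraction in $L^2$ with the weight $e^{-(C+\lambda)(T-t)}$. This proves (ii).

Let $p^n=\zeta_np_{1/n}$. Then $p^n\to p$ in $C([0,T];L^2)$. By Lemma \ref{comm} and \eqref{cut},
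$$\partial_tp^n+a_{ij}\partial_{ij}p^n+\tilde f\cdot\nabla p^n\longrightarrow\theta\cdot\ns p-\Theta(t,x,\ns p)\quad\text{in }L^2(Q_T).$$
Each $p^n$ has bounded support and $\partial_tp^n,D^2_xp^n\in L^2$, so by density it can be used in \eqref{weak}. This proves \eqref{pair} for every weak solution $\rho$.

Finally, choose $p_T=0$ and $\Theta=\theta\cdot z-h$ with $h\in L^2(Q_T)$. Then \eqref{pair} reads $\iQ\rho h=-\int\rho_0p(0)$, which proves uniqueness in (i).
\end{proof}

\section{Existence of a solution to the MFG system}

We add the following hypothesis.
\begin{itemize}
\item[\bf(H3)] $f(t,x,v)=b(t,x,v)+\sigma(t,x)\theta(t,x,v)$, where $b,\theta$ are Borel and continuous in $v\in U_0$. The field $b$ is $K$-Lipschitz in $x$, and $|b(t,0,v)|+|\theta|\leq K$. The function $L:Q_T\times U_0\to\R$ is Borel and lower semicontinuous in $v$. For a.e.\ $(t,x)$ the set
$$\mathcal K(t,x)=\{(f(t,x,v),s):\ v\in U_0,\ s\geq L(t,x,v)\}$$
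is convex (Filippov's condition).
\end{itemize}
The functions $G(t,x,r)$ and $G^0(x,r)$ are always measurable, and convex in $r$.

A pair $(u,\rho)$ is \emph{admissible} if $u\in\mathcal U$ and $\rho$ is a nonnegative weak solution to \eqref{FP} with $\tilde f=f^u$. Problem $(P)$ is posed over these pairs. For given $\eta\in L^{q'}(Q_T)$ and $\eta_0\in L^{q'}(\R^d)$, we write
$$I(u,\rho)=\iQ\rho\,(L^u+\eta)+\iR\rho(T)\eta_0.$$
This is the cost in $(P_S)$ when the couplings are frozen at $\eta,\eta_0$.

We use the usual convex form of $(P)$, in the variables $\rho$ and $w=\rho f^u/(1+|x|)$. For measurable selections, and for the pointwise computation of conjugates and subdifferentials of integral functionals, we refer to \cite{Ro1}.

The set $\mathcal K(t,x)$ is closed and convex, so it is the epigraph of
$$H^*(t,x,y)=\min\{L(t,x,v):f(t,x,v)=y\}\qquad(\min\emptyset=+\infty).$$
Put $B(t,x,r,w)=rH^*(t,x,(1+|x|)w/r)$ for $r>0$, $B(t,x,0,0)=0$, and $B=+\infty$ otherwise. This is the support function of the set $\{(s,z):s+H(t,x,z/(1+|x|))\leq0\}$. Hence it is convex and lower semicontinuous in $(r,w)$. Where it is finite, $|w|\leq Cr$ and $B\geq r\min_vL$.

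If $w=\rho f^u/(1+|x|)$ with $\rho\geq0$, then $B(\rho,w)\leq\rho L^u$. Conversely, if $B(\rho,w)<\infty$ a.e., a measurable selection gives such a control $u$ for which equality holds. Therefore $(P)$ is equivalent to minimizing
\begin{equation}\label{convex}
\iQ\big[B(t,x,\rho,w)+G(t,x,\rho)\big]+\iR G^0(x,\rho(T))
\end{equation}
over the closed affine set of triples $(\rho,w,\rho(T))$ that satisfy \eqref{weak} with $\rho\tilde f=(1+|x|)w$.

\medskip
We begin with controls that act along the noise.
\begin{itemize}
\item[\bf(H4)] $q=2$, $b$ does not depend on $v$, and $\min_vL\in L^2(Q_T)$. The function $G$ is finite for $r\in\R$, and $G(\cdot,\cdot,0)\in L^1(Q_T)$. There is $h\in L^2(Q_T)$ such that $|s|\leq K|r|+h(t,x)$ for all $s\in G_r(t,x,r)$. The function $G^0$ satisfies the same conditions on $\R^d$.
\end{itemize}

\begin{theorem}\label{thA}
Assume (H1)--(H4). Then $(P)$ has an optimal pair $(u^*,\rho^*)$, with $\rho^*\in\W$. Moreover, there are $p\in\W$, $\eta\in L^2(Q_T)$ and $\eta_0\in L^2(\R^d)$ such that
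\begin{gather}
\eta\in G_r(t,x,\rho^*)\ \text{ a.e.\ in }Q_T,\qquad\eta_0\in G^0_r(x,\rho^*(T))\ \text{ a.e.\ in }\R^d,\label{A1}\\
\partial_tp+a_{ij}\partial_{ij}p+b\cdot\nabla p+\max_{v\in U_0}\{\theta^v\cdot\ns p-L^v\}=\eta\ \text{ in }Q_T,\qquad p(T)=-\eta_0,\label{A2}\\
u^*\in\argmax_{v\in U_0}\{\theta^v\cdot\ns p-L^v\}\quad\text{a.e.\ in }Q_T.\label{A3}
\end{gather}
\end{theorem}

\begin{proof}
Let $\Psi_1$ equal $\iQ B$ on the affine set above and $+\infty$ elsewhere. Let $\Psi_2$ be the sum of the other two terms in \eqref{convex}.

The functional $\Psi_1$ is convex, and it is lower semicontinuous in $L^2$ by Fatou's lemma. By Theorem \ref{lin}(i), its domain is bounded. The domain is nonempty, as one sees by selecting a minimizer of $L$. By (H4), $\Psi_2$ is convex and continuous on $L^2$. So $\Psi_1+\Psi_2$ attains its minimum, and we obtain an optimal pair $(u^*,\rho^*)$.

Since $\Psi_2$ is continuous, $\partial(\Psi_1+\Psi_2)=\partial\Psi_1+\partial\Psi_2$. Hence there are $\eta,\eta_0\in L^2$ satisfying \eqref{A1} such that $(u^*,\rho^*)$ minimizes $I$ over all admissible pairs.

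Theorem \ref{lin}(ii) gives a solution $p\in\W$ to \eqref{A2}. By \eqref{pair}, every admissible pair satisfies
\begin{equation}\label{verif}
I(u,\rho)+\iR\rho_0p(0)=\iQ\rho\,\Big(\max_v\{\theta^v\cdot\ns p-L^v\}-\theta^u\cdot\ns p+L^u\Big)\geq0.
\end{equation}
A measurable selection $\bar u$ of the maximizers, together with its state, makes the right-hand side vanish. It therefore vanishes for $(u^*,\rho^*)$ too, and \eqref{A3} holds a.e.\ on $\{\rho^*>0\}$. On $\{\rho^*=0\}$ we replace $u^*$ by $\bar u$. This changes neither \eqref{weak} nor the cost.
\end{proof}

\begin{remark}
Theorem \ref{thA} implies \cite[Theorem 3.1]{An}. Under the hypotheses of that paper, take $b=0$ and $\theta=\sigma^T(\sigma\sigma^T)^{-1}f$. Each of its conditions (H6) and (H6)$'$ makes $\mathcal K(t,x)$ convex. Its bounds $\alpha r\leq G\leq Cr^2+\bar\alpha$ give $|G|\leq Ck^2$ on $[r-k,r+k]$ for every $k>|r|+|\alpha|+\bar\alpha^{1/2}$. By convexity this yields the bound on $G_r$ in (H4), and likewise for $G^0$.

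Let $L^*$ be the conjugate of $L$ in the control variable. Since $L$ is convex and $f$ is $C^1$ in that variable, \eqref{A3} implies $u^*\in\partial L^*(f_u^T\nabla p)$. Hence
$$H(t,x,\nabla p)=L^*(t,x,f_u^T\nabla p)+(f^{u^*}-f_uu^*)\cdot\nabla p,$$
and \eqref{A2} is the equation in \cite{An}. The strict positivity of $\rho^*$ stated there is a property of the uniformly parabolic state equation \cite[Theorem 2.1]{An}. It is not needed here.
\end{remark}

We now let the control act in directions without noise. The state equation then gives no bound for the density, so the bound must come from the cost. Only the values of $G$ and $G^0$ for $r\geq0$ are used below. At $r=0$, the symbols $G_r$ and $G_r^0$ denote right derivatives.
\begin{itemize}
\item[\bf(H5)] $L\geq0$ is continuous in $v$, and $\max_vL$ is locally in $L^{q'}$. There is $u_0\in U_0$ with $L^{u_0}\in L^{q'}(Q_T)$. For some $0\leq h\in L^{q'}(Q_T)$, one of the following two conditions holds.
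\item[\bf(H5a)] Either $q\geq2$, or $q>1$ and $\sigma=0$. For $r\geq0$,
$$K^{-1}r^q\leq G(t,x,r)\leq Kr^q+h(t,x)r.$$
Either $G^0$ satisfies bounds of the same form on $\R^d$, or $G^0=0$.
\item[\bf(H5b)] $q=2$, $G^0=0$, $\rho_0\leq1$, and $G=+\infty$ for $r>1$. On $[0,1]$, $G$ is $M$-Lipschitz in $r$ and $0\leq G\leq Kr^2+hr$. Moreover,
\begin{equation}\label{free}
L^{u_0}=0,\qquad\partial_{ij}a_{ij}-\nabla\cdot f^{u_0}\leq0\quad\text{in }\D'(Q_T).
\end{equation}
\end{itemize}
Condition \eqref{free} says that the constant $1$ is a supersolution of the state equation for a control of zero cost. It holds, for instance, if $\sigma$ is constant, $f=f_0(t,x)v$, $L=|v|^2$ and $u_0=0$.

When $G^0=0$ in (H5), we do not require a final density. In that case we use \eqref{weak} only for $\varphi$ vanishing near $t=T$, put $\eta_0=0$, and omit all terms containing $\rho(T)$.

For $u\in\mathcal U$ and smooth $\varphi$, put
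$$\PP^u\varphi=\partial_t\varphi+a_{ij}\partial_{ij}\varphi+b^u\cdot\nabla\varphi+\theta^u\cdot\ns\varphi,\qquad\HH\varphi=\max_{v\in U_0}\{\PP^v\varphi-L^v\}.$$
For a constant control $v$, the distribution $\PP^vp$ is defined as soon as $p$ and $\ns p$ are locally integrable.

Given $0\leq\eta\in L^{q'}(Q_T)$ and a finite measure $\pi\geq0$ on $Q_T$, consider the conditions
\begin{equation}\label{sub}
\begin{gathered}
p\in L^\infty(0,T;L^{q'}(\R^d)),\qquad p\leq0,\qquad\ns p\in L^{q'}(Q_T)^N,\\
\PP^vp\leq L^v+\eta+\pi\quad\text{in }\D'(Q_T),\quad\text{for every }v\in U_0.
\end{gathered}
\end{equation}
For $0\leq\chi\in C_c^\infty(\R^d)$, the function $t\mapsto\int p(t)\chi$ is then bounded, and its derivative is bounded above by a finite measure. So it has bounded variation. It follows that $p$ has weak one-sided traces $p(0),p(T)\in L^{q'}(\R^d)$. It also follows that each $\PP^vp$ is a measure of finite variation on every set $(0,T)\times B_R$.

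\begin{definition}\label{defsol}
Under (H5), let $(u,\rho)$ be an admissible pair of finite cost. The triple $(u,\rho,p)$ is a \emph{generalized solution} to \eqref{MFG} if there are nonnegative $\eta,\eta_0\in L^{q'}$ and a finite measure $\pi\geq0$, with $\pi=0$ under (H5a), such that:
\begin{itemize}
\item[(i)] $\eta\in G_r(t,x,\rho)$ and $\eta_0\in G_r^0(x,\rho(T))$ a.e.;
\item[(ii)] \eqref{sub} holds and $p(T)\geq-\eta_0$;
\item[(iii)] $I(u,\rho)+\pi(Q_T)+\iR\rho_0p(0)=0$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thB}
Assume (H1)--(H3) and (H5). Then $(P)$ has an optimal pair $(u^*,\rho^*)$, and there is $p$ such that $(u^*,\rho^*,p)$ is a generalized solution to \eqref{MFG}. Under (H5b), one can take $-M(T-t)\leq p\leq0$.

Moreover, for every generalized solution $(u,\rho,p)$ there are measurable maps $\tau:Q_T\to\R$ and $\xi:Q_T\to\R^d$ such that
\begin{equation}\label{jet}
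[\PP^vp]_{ac}=\tau+f^v\cdot\xi\quad\text{a.e.},\quad\text{for every }v\in U_0.
\end{equation}
Almost everywhere on $\{\rho>0\}$ they satisfy
\begin{equation}\label{point}
\tau+H(t,x,\xi)=\eta+[\pi]_{ac}\in G_r(t,x,\rho),\qquad u\in\argmax_{v\in U_0}\{f^v\cdot\xi-L^v\}.
\end{equation}
Finally, $p(T)=-\eta_0$ a.e.\ on $\{\rho(T)>0\}$, and $p(T)=0$ if $G^0=0$.
\end{theorem}

By \eqref{jet}, $(f^v-f^{v'})\cdot\xi$ is the absolutely continuous part of the derivative of $p$ along $f^v-f^{v'}$. The conditions \eqref{point} do not depend on which pair $(\tau,\xi)$ is chosen in \eqref{jet}. If $p$ is smooth, one may take $\tau=\partial_tp+a_{ij}\partial_{ij}p$ and $\xi=\nabla p$.

The proof rests on the following lemma.

\begin{lemma}\label{approx}
Assume (H2), (H3), (H5), and let $p$ satisfy \eqref{sub}. Then there are $\tau,\xi$ satisfying \eqref{jet}, and there are $\varphi_n\in\D$ and $0\leq\pi_n\in L^1(Q_T)$, such that:
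\begin{itemize}
\item[(a)] $\varphi_n\to p$, $\varphi_n(0)\to p(0)$ and $\varphi_n(T)\to p(T)$ in $L^{q'}$, and $\varphi_n$ vanishes near $t=T$ if $p(T)=0$;
\item[(b)] $\iQ\pi_n=\pi(Q_T)$ and $\pi_n\to[\pi]_{ac}$ a.e.;
\item[(c)] $(\HH\varphi_n-\eta-\pi_n)^+\to0$ in $L^{q'}(Q_T)$;
\item[(d)] for a.e.\ $(t,x)$, we have $\PP^v\varphi_n\to\tau+f^v\cdot\xi$ for all $v\in U_0$ simultaneously.
\end{itemize}
\end{lemma}

\begin{proof}
We shall use the following fact. If a locally finite measure $\mu$ is mollified in $x$ only, or in $t$ only, then the density of the absolutely continuous part of the result tends a.e.\ to $[\mu]_{ac}$. To see this for $x$, localize and write $\mu=\mu^t\,dt+\mu'$, where $\mu'$ is carried by a null set of times. Mollification in $x$ leaves $\mu'$ singular. By Fubini's theorem, $[\mu^t]_{ac}=[\mu]_{ac}(t,\cdot)$ for a.e.\ $t$. The claim then follows from Lebesgue's differentiation theorem for $\mu^t$. The other case is symmetric.

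\emph{Regularization in space.} Regard $L$ and $\theta\cdot\ns p$ as functions of $(t,x)$ with values in $C(U_0)$, and set
$$e_\e=C\big(\omega_\e p+\omega_\e\ns p+\omega_\e(\theta\cdot\ns p)+\omega_\e L+\omega_\e\eta\big).$$
Then $e_\e\to0$ locally in $L^{q'}$. By Lemma \ref{comm}, $\ns p_\e\to\ns p$ in $L^{q'}$. By the same lemma, for each $v$ the difference $\PP^vp_\e-(\PP^vp)_\e$ is a function, and
\begin{equation}\label{unif}
|\PP^vp_\e-(\PP^vp)_\e|+|(L^v+\eta)_\e-L^v-\eta|\leq e_\e.
\end{equation}
The right-hand side does not depend on $v$. From \eqref{sub} we get
$$\partial_tp_\e-\pi_\e\leq\eta+e_\e-a_{ij}\partial_{ij}p_\e-f^v\cdot\nabla p_\e+L^v.$$
The left-hand side is a measure that does not depend on $v$, and the right-hand side is a function. Taking the infimum over a countable dense set $U'\subset U_0$ gives
\begin{equation}\label{Ne}
\partial_tp_\e\leq\pi_\e+N^\e,\qquad N^\e=\eta+e_\e-a_{ij}\partial_{ij}p_\e-H(t,x,\nabla p_\e).
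\end{equation}
The function $N^\e$ is locally in $L^{q'}$. By \eqref{unif} and the fact above, $[\PP^vp_\e]_{ac}\to[\PP^vp]_{ac}$ for every $v$, and $[\pi_\e]_{ac}\to[\pi]_{ac}$. Both limits hold locally in measure.

\emph{Regularization in time.} Extend $p_\e$ by $p(0)_\e$ for $t<0$ and by $p(T)_\e$ for $t>T$. Extend $\pi_\e$ and $N^\e$ by zero. By the definition of the traces, the inequality in \eqref{Ne} remains true on $\R\times\R^d$. Let $\kappa_\delta$ be a mollifier in $t$ supported in $(-\delta,\delta)$, and let $\lambda_\delta$ be the increasing affine map of $[0,T]$ onto $[-2\delta,T+2\delta]$. Put
$$p_{\e,\delta}=(p_\e*\kappa_\delta)\circ\lambda_\delta,\qquad\pi_{\e,\delta}=\lambda_\delta'\,(\pi_\e*\kappa_\delta)\circ\lambda_\delta.$$
These functions are smooth, and $\iQ\pi_{\e,\delta}=\pi(Q_T)$. The function $p_{\e,\delta}$ equals $p(0)_\e$ near $t=0$ and $p(T)_\e$ near $t=T$.

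Let $\delta\to0$ with $\e$ fixed. Then $p_{\e,\delta}$ and all its space derivatives converge in $L^{q'}$ to those of $p_\e$. Also, $\partial_tp_{\e,\delta}\to[\partial_tp_\e]_{ac}$ and $\pi_{\e,\delta}\to[\pi_\e]_{ac}$ locally in measure. Finally,
$$\partial_tp_{\e,\delta}-\pi_{\e,\delta}\leq\lambda_\delta'\,(N^\e*\kappa_\delta)\circ\lambda_\delta\longrightarrow N^\e\quad\text{locally in }L^{q'}.$$
The Hamiltonian is $C(1+|x|)$-Lipschitz in $\xi$. So $\HH p_{\e,\delta}-\eta-\pi_{\e,\delta}$ is bounded above by a function that tends to $e_\e$ locally in $L^{q'}$.

\emph{Cut-off.} Since $L$, $\eta$ and $\pi_{\e,\delta}$ are nonnegative, \eqref{cut} gives
$$\HH(\zeta_np_{\e,\delta})-\eta-\pi_{\e,\delta}\leq\zeta_n(\HH p_{\e,\delta}-\eta-\pi_{\e,\delta})+C\,\one_{\{n\leq|x|\leq2n\}}\big(|p_{\e,\delta}|+|\ns p_{\e,\delta}|\big).$$
Let $\delta\to0$ and then $\e\to0$. The upper limit of the $L^{q'}$ norm of the positive part is at most $C\|(|p|+|\ns p|)\one_{\{|x|\geq n\}}\|_{L^{q'}}$, which tends to $0$ as $n\to\infty$.

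We choose $\e_n$ and then $\delta_n$ small enough, and put $\varphi_n=\zeta_np_{\e_n,\delta_n}$ and $\pi_n=\pi_{\e_n,\delta_n}$. Then (a) and (c) hold. Moreover, $\pi_n\to[\pi]_{ac}$ and $\PP^v\varphi_n\to[\PP^vp]_{ac}$ locally in measure, for every $v$. After passing to a subsequence, these limits hold a.e., the second one for all $v\in U'$. This gives (b).

\emph{The limit for all controls.} Let $E(t,x)\subset\R^{1+d}$ be the span of the vectors $(1,f(t,x,v))$ with $v\in U'$. By continuity it contains these vectors for all $v\in U_0$. Let $(\tau_n,\xi_n)$ be the orthogonal projection of $(\partial_t\varphi_n+a_{ij}\partial_{ij}\varphi_n,\nabla\varphi_n)$ onto $E(t,x)$. It is measurable, and
$$\PP^v\varphi_n=\tau_n+f^v\cdot\xi_n\quad\text{for all }v\in U_0.$$
At a.e.\ point, the scalar products of $(\tau_n,\xi_n)$ with a basis of $E(t,x)$ converge. Hence $(\tau_n,\xi_n)$ converges a.e.\ to some $(\tau,\xi)$. This proves (d), and comparison with the limits in measure proves \eqref{jet}.
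\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
\emph{Step 1. A verification inequality.} Let $p$ satisfy \eqref{sub} and $p(T)\geq-\eta_0$, with $\pi=0$ under (H5a). If $G^0=0$, this forces $p(T)=0$. Let $(u,\rho)$ be any admissible pair of finite cost, and put
$$D_n=L^u+\eta+\pi_n-\PP^u\varphi_n.$$
Using $\varphi_n$ in \eqref{weak}, we get
\begin{equation}\label{idn}
\iQ\rho D_n+\iQ(1-\rho)\pi_n+\iR\rho(T)(\varphi_n(T)+\eta_0)=I(u,\rho)+\pi(Q_T)+\iR\rho_0\varphi_n(0).
\end{equation}
We have $(1-\rho)\pi_n\geq0$, because either $\pi_n=0$ or $\rho\leq1$. By Lemma \ref{approx}, $\iQ\rho D_n^-\to0$, and $D_n$ converges a.e.\ to
$$D=\big(\eta+[\pi]_{ac}-\tau-H(t,x,\xi)\big)+\big(H(t,x,\xi)-f^u\cdot\xi+L^u\big).$$
Both brackets are nonnegative, the first by \eqref{sub} and \eqref{jet}. Fatou's lemma gives
\begin{equation}\label{key}
0\leq\iQ\rho D+\iQ(1-\rho)[\pi]_{ac}+\iR\rho(T)(p(T)+\eta_0)\leq I(u,\rho)+\pi(Q_T)+\iR\rho_0p(0).
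\end{equation}
For a generalized solution the right-hand side is zero, so the three nonnegative integrals vanish. Under (H5b), $G_r(t,x,1)$ is a half-line unbounded above, and hence $\eta+[\pi]_{ac}\in G_r(t,x,\rho)$. This proves the second part of the theorem. We also record that, by \eqref{idn},
\begin{equation}\label{L1}
\iQ\rho|D_n|\to0\quad\text{whenever the right-hand side of \eqref{key} is zero.}
\end{equation}

\emph{Step 2. The dual problem.} Let $G^*(t,x,s)=\sup_{r\geq0}\{rs-G(t,x,r)\}$, and define $G^{0*}$ in the same way. These functions are convex and nondecreasing in $s$, and they vanish for $s\leq0$. Put
$$\A(\varphi)=\iQ G^*(\HH\varphi)+\iR G^{0*}(-\varphi(T))+\iR\rho_0\varphi(0),\qquad\varphi\in\D.$$
If $G^0=0$, we take only $\varphi$ vanishing near $t=T$, and we drop the terminal components here and below. We have $\A(\varphi)=\mathcal F(\Lambda\varphi)+\int\rho_0\varphi(0)$, where
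\begin{gather*}
\Lambda\varphi=\big(\partial_t\varphi+a_{ij}\partial_{ij}\varphi,\ (1+|x|)\nabla\varphi,\ -\varphi(T)\big),\\
\mathcal F(s,z,s_0)=\iQ G^*\Big(s+H\Big(t,x,\frac z{1+|x|}\Big)\Big)+\iR G^{0*}(s_0).
\end{gather*}
Since $L\geq0$, we have $H(t,x,z/(1+|x|))\leq C|z|$. Also $0\leq G^*(s)\leq C|s|^{q'}$ under (H5a), and $0\leq G^*(s)\leq|s|$ under (H5b). So the convex functional $\mathcal F$ is continuous on a product of $L^{q'}$ spaces in the first case, and of $L^1$ spaces in the second.

A pointwise computation shows that $\mathcal F^*(\rho,w,\rho(T))$ is the functional \eqref{convex}, with the value $+\infty$ unless $\rho,\rho(T)\geq0$. The Fenchel-Rockafellar theorem \cite{Ro2} applies because $\mathcal F$ is continuous. It says that, if $\inf\A$ is finite, then
$$-\inf\A=\min\Big\{\mathcal F^*(y):\ \langle y,\Lambda\varphi\rangle+\iR\rho_0\varphi(0)=0\ \text{ for all }\varphi\Big\},$$
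and the minimum is attained. The constraint is exactly \eqref{weak}. Under (H5b), a finite value of $\mathcal F^*$ forces $0\leq\rho\leq1$, and conservation of mass then gives $\rho\in L^2(Q_T)$.

Since $\A(0)=0$, it remains to bound $\A$ from below. This is done in Steps 3 and 4, and it yields an optimal pair with
\begin{equation}\label{nogap}
J(u^*,\rho^*)=-\inf\A.
\end{equation}

\emph{Step 3. Estimates under (H5a).} Given $\varphi$, put $\eta=(\HH\varphi)^+$, $\eta_0=\varphi(T)^-$, $\psi=\varphi^-$ and $s=q'$. Multiply the inequality $\PP^{u_0}\varphi\leq L^{u_0}+\eta$ by $\psi^{s-1}$ and integrate by parts, using \eqref{hor}. If $s<2$, use $(\psi+\delta)^{s-1}-\delta^{s-1}$ and let $\delta\to0$. With all integrals taken over $\{\psi(t)>0\}$, we obtain
\begin{equation}\label{cacc}
-\frac1s\frac d{dt}\int\psi^s+\frac{s-1}2\int\psi^{s-2}|\ns\psi|^2\leq C\int\big(\psi^s+\psi^{s-1}|\ns\psi|\big)+\int(L^{u_0}+\eta)\psi^{s-1}.
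\end{equation}
If $s\leq2$, then $|\ns\psi|^s\leq\psi^s+\psi^{s-2}|\ns\psi|^2$ on $\{\psi>0\}$. If $s>2$, then $\sigma=0$ by assumption. In both cases Young's inequality and Gronwall's lemma give
\begin{equation}\label{apr}
\sup_t\|\psi(t)\|_{L^s}+\|\ns\psi\|_{L^s(Q_T)}\leq C\big(1+\|\eta\|_{L^s}+\|\eta_0\|_{L^s}\big).
\end{equation}
The upper bound for $G$ gives $G^*(\eta)\geq C^{-1}((\eta-h)^+)^s$, and similarly for $G^{0*}$. Therefore
$$\A(\varphi)\geq C^{-1}\big(\|\eta\|_{L^s}^s+\|\eta_0\|_{L^s}^s\big)-C\big(1+\|\eta\|_{L^s}+\|\eta_0\|_{L^s}\big).$$
So $\A$ is bounded below. Along a minimizing sequence $(\varphi^k)$, the corresponding $\eta^k,\eta_0^k$ are bounded in $L^{q'}$, and the left-hand side of \eqref{apr} is bounded. We put $\pi^k=0$.

\emph{Step 4. Estimates under (H5b).} Here $G^*$ grows only linearly, and we first truncate $\varphi$ by an argument of Kato's type. Let $S$ be smooth and convex, with $0\leq S'\leq1$, $S(r)=r$ for $r\geq-\delta$, and $S\geq-2\delta$. Put
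$$\hat\varphi=S\big(\varphi+M(T-t)\big)-M(T-t),\qquad y=\hat\varphi-\varphi\geq0.$$
The function $y$ is supported in $\{\varphi\leq-\delta\}$, so $\hat\varphi$ is again a test function vanishing near $t=T$. With $R=\frac12S''|\ns\varphi|^2\geq0$, we have
$$\PP^v\hat\varphi=S'\PP^v\varphi+(1-S')M+R.$$
Since $L\geq0$, it follows that $\HH\hat\varphi\leq S'\HH\varphi+(1-S')M+R$. The function $G^*$ is convex, nondecreasing and $1$-Lipschitz, so
$$G^*(\HH\hat\varphi)\leq S'G^*(\HH\varphi)+(1-S')G^*(M)+R.$$
As $G$ is $M$-Lipschitz on $[0,1]$, we have $G^*(M)=M-G(1)$. As $L^{u_0}=0$, we have $G^*(\HH\varphi)\geq\PP^{u_0}\varphi-G(1)$. Hence
$$G^*(\HH\hat\varphi)-G^*(\HH\varphi)\leq(1-S')(M-\PP^{u_0}\varphi)+R=\PP^{u_0}y.$$
By \eqref{free}, $\iQ\PP^{u_0}y\leq-\iR y(0)$. We conclude that
$$\A(\hat\varphi)\leq\A(\varphi)-\iR(1-\rho_0)\,y(0)\leq\A(\varphi).$$
Thus $\inf\A\geq-MT\int\rho_0$, and there is a minimizing sequence with $\varphi^k\geq-M(T-t)-1/k$. Put
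$$\eta^k=\min\{(\HH\varphi^k)^+,M\},\qquad\pi^k=(\HH\varphi^k-M)^+,\qquad\eta_0^k=0.$$
Then $G^*(\HH\varphi^k)=G^*(\eta^k)+\pi^k$, and this sum is bounded in $L^1(Q_T)$. Choosing $r=(\eta^k-h)^+/(2K+M)$ in the definition of $G^*$ gives $G^*(\eta^k)\geq C^{-1}((\eta^k-h)^+)^2$. So $(\eta^k)$ is bounded in $L^2$ and $(\pi^k)$ is bounded in $L^1$.

Now apply \eqref{cacc} with $s=2$ and with $\eta^k+\pi^k$ in place of $\eta$. Since $\psi\leq MT+1$, the term containing $\pi^k$ is bounded. So the left-hand side of \eqref{apr} is again bounded along the sequence.

\emph{Step 5. Passage to the limit.} In both cases let $p^k=\min\{\varphi^k,0\}$. If $S$ is smooth and concave with $0\leq S'\leq1$, then
$$\PP^vS(\varphi^k)\leq S'(\varphi^k)\,\PP^v\varphi^k\leq L^v+\eta^k+\pi^k.$$
Let $S$ tend to $\min\{\cdot,0\}$. For all $v\in U_0$ and all $0\leq\phi\in\D$, we obtain
\begin{equation}\label{wk}
\begin{split}
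\iQ\Big[p^k\big(-\partial_t\phi&+\partial_{ij}(a_{ij}\phi)-\nabla\cdot(b^v\phi)\big)+\phi\,\theta^v\cdot\ns p^k\Big]\\
&\leq\iQ\phi\,(L^v+\eta^k+\pi^k)+\iR\eta_0^k\,\phi(T)+\iR p^k(0)\phi(0).
\end{split}
\end{equation}
Along a subsequence, $p^k\to p$ weak* in $L^\infty(0,T;L^{q'})$, and
$$\big(\ns p^k,\eta^k,\eta_0^k,p^k(0)\big)\to(\ns p,\eta,\eta_0,\bar p)\quad\text{weakly in }L^{q'}.$$
We may also assume that $\pi^k$ converges weak* to a finite measure on $[0,T]\times\R^d$. Let $\pi$ and $\pi_0$ be the restrictions of this measure to $Q_T$ and to $\{t=0\}$.

Inequality \eqref{wk} is linear, so it passes to the limit and gives \eqref{sub}. Test functions concentrating at $t=0$ give $p(0)\leq\bar p+\pi_0$. Under (H5a), test functions concentrating at $t=T$ give $p(T)\geq-\eta_0$. Under (H5b), we have $-M(T-t)\leq p\leq0$, so $p(T)=0$.

Either $\pi_0=0$ or $\rho_0\leq1$, so $\int\rho_0p(0)\leq\int\rho_0\bar p+\pi_0(\R^d)$. Also $p^k(0)\leq\varphi^k(0)$. Weak lower semicontinuity and \eqref{nogap} now give
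$$\iQ G^*(\eta)+\iR G^{0*}(\eta_0)+\pi(Q_T)+\iR\rho_0p(0)\leq-J(u^*,\rho^*).$$
We combine this with \eqref{key} and Young's inequality:
\begin{align*}
0&\leq I(u^*,\rho^*)+\pi(Q_T)+\iR\rho_0p(0)\\
&\leq J(u^*,\rho^*)+\iQ G^*(\eta)+\iR G^{0*}(\eta_0)+\pi(Q_T)+\iR\rho_0p(0)\leq0.
\end{align*}
This proves (iii) of Definition \ref{defsol}. It also shows that $\rho^*\eta=G(\rho^*)+G^*(\eta)$ a.e. So $\eta\in G_r(\rho^*)$ on $\{\rho^*>0\}$, and $\eta\leq G_r(0)\leq h$ on $\{\rho^*=0\}$. On the latter set we increase $\eta$ to $G_r(0)$, which preserves (ii) and (iii). We treat $\eta_0$ in the same way. Then (i) holds as well.
\end{proof}

\section{Uniqueness of the solution to the MFG system}

Under (H4), a \emph{solution} is an admissible pair together with $p\in\W$ satisfying \eqref{A1}--\eqref{A3}. Under (H5), it is a generalized solution.

\begin{theorem}\label{uniq}
Assume (H1)--(H3) and either (H4) or (H5). Then every solution gives an optimal pair for $(P)$.

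Suppose that, for a.e.\ $(t,x)$, $G$ is strictly convex on the set of $r\geq0$ where it is finite. Then any two solutions $(u_k,\rho_k,p_k)$, $k=1,2$, have the same density $\rho$. If moreover $G$ and $G^0$ are differentiable in $r$, then $p_1=p_2$ in $Q_T$ under (H4), and $p_1=p_2$ a.e.\ on $\{\rho>0\}$ under (H5a).
\end{theorem}

\begin{proof}
Let $(u_1,\rho_1,p_1)$ be a solution, and form $I$ with its functions $\eta,\eta_0$. For every admissible pair $(u,\rho)$ of finite cost,
$$J(u,\rho)-J(u_1,\rho_1)\geq I(u,\rho)-I(u_1,\rho_1)\geq0.$$
The first inequality follows from the convexity of $G$ and $G^0$. The second follows from \eqref{verif} or \eqref{key}. Thus every solution is optimal.

For a second solution, both inequalities are equalities. Hence $G(\rho_2)-G(\rho_1)=\eta(\rho_2-\rho_1)$ a.e., and strict convexity gives $\rho_1=\rho_2=\rho$.

If $G$ and $G^0$ are differentiable, the two solutions have the same $\eta$ and $\eta_0$. Under (H4), Theorem \ref{lin}(ii) gives $p_1=p_2$.

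Under (H5a), we have $I(u_1,\rho)=I(u_2,\rho)$. So the right-hand side of \eqref{key} vanishes for the pair $(u_1,\rho)$ with either $p_1$ or $p_2$. Let $y_n$ be the difference of the approximations of $p_1$ and $p_2$ given by Lemma \ref{approx}. By \eqref{L1} and \eqref{key},
$$\iQ\rho\,|\PP^{u_1}y_n|\to0,\qquad\iR\rho(T)|y_n(T)|\to0.$$
Let $S(r)=\sqrt{1+r^2}-1$, and use $tS(y_n)$ as a test function in \eqref{weak}. Since $S''\geq0$ and $|S'|\leq1$,
$$\iQ\rho\,S(y_n)\leq T\iR\rho(T)|y_n(T)|+T\iQ\rho\,|\PP^{u_1}y_n|\longrightarrow0.$$
Therefore $\iQ\rho\,S(p_1-p_2)=0$.
\end{proof}

\section{Final comments}

Consider a bounded acceleration, $dY=V\,dt$ and $dV=u\,dt+\nu\,dW$. These dynamics fall under Theorem \ref{thA} if $\nu\neq0$, and under Theorem \ref{thB} for every $\nu$. A vehicle with $f=(u_1\cos x_3,u_1\sin x_3,u_2)$ and convex $U_0$ falls under Theorem \ref{thB}, with any noise satisfying (H2) or with none. The next three remarks explain some of the restrictions in these theorems.

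\begin{remark}
\emph{The convexity of $G$ cannot be dropped from Theorem \ref{thA}.} Let $d=2$, $T=2$, $U_0=[-1,1]$ and $L=0$, and let $\rho_0$ be the standard Gaussian density. For $t<1$ take $\sigma=\mathrm{diag}(1,0)$ and $f=(u,0)$. For $t\geq1$ take $\sigma=\mathrm{diag}(1,1)$ and $f=0$. Let $\rho^\pm$ be the states for $u=\pm1$, put $\bar\rho=\frac12(\rho^++\rho^-)$, and let
$$G=\one_{\{t<1\}}\min_\pm|r-\rho^\pm|^2,\qquad G^0=|r-\bar\rho(T)|^2.$$
For $u_n=\mathrm{sign}\sin(nx_2)$, the state equals $\rho^+$ or $\rho^-$ on alternate strips up to $t=1$. At that time it converges weakly to $\bar\rho(1)$. After the heat flow the convergence is pointwise and dominated, so $\inf J=0$.

A state of zero cost would satisfy $\rho(1)\in\{\rho^+(1),\rho^-(1)\}$ a.e. Since the heat semigroup is injective, it would also satisfy $\rho(1)=\bar\rho(1)$. This is impossible, because $\rho^+(1)\neq\rho^-(1)$ a.e.
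\end{remark}

In the other two examples $d=1$, $q=2$, $\sigma=0$, $f=u\in[-1,1]$ and $G^0=0$. By the superposition principle \cite{Fi}, an admissible state of mass one is then the family of laws of a process with $1$-Lipschitz paths.

\begin{remark}
\emph{The lower bound for $G$ cannot simply be omitted from (H5a).} Take $T=2$, $\rho_0=\frac12\one_{[-1,1]}$, $G=0$ and $L=|x|\one_{\{|x|\leq3\}}$. Every admissible pair has cost at least
$$\mathbb E\int_0^2(|X(0)|-t)^+dt.$$
The controls $u_n=-\max\{-1,\min\{nx,1\}\}$ have bounded states, and their costs tend to this value. Equality would force $X(t)=0$ for $t\geq1$. So no density is optimal.
\end{remark}

\begin{remark}
\emph{The equation in \eqref{point} can fail on $\{\rho=0\}$ for every generalized solution.} Let $\rho_0=\frac12\one_{[-1,1]}$, and let $O$ be an open interval at distance greater than $T$ from $[-1,1]$. Let $E\subset O$ be compact, nowhere dense and of positive measure. Take $L=0$ and $G=r^2+\one_E(x)r$.

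On $(0,T)\times O$ we have $\rho=0$ and $\eta=\one_E$. Inequality \eqref{sub} for $v=0$, together with $p\leq0$ and $p(T)=0$, gives $p=0$ on $(0,T)\times(O\setminus E)$. Since $\partial_xp=\PP^1p-\PP^0p$ is a measure, $p(t)$ has locally bounded variation for a.e.\ $t$. It vanishes a.e.\ on a dense open subset of $O$, and hence a.e.\ on $O$. So $\tau+H(t,x,\xi)=0<\eta$ on $(0,T)\times E$.
\end{remark}

Two questions are not settled here. The first is the range $1<q<2$ in (H5a) when $\sigma\neq0$. There \eqref{cacc} no longer gives $\ns p\in L^{q'}$, which Lemma \ref{approx} requires. The second is the uniqueness and regularity of the measure $\pi$ under (H5b).

\end{document}
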